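# User capacity of amplitude-shift keying in radar-centric dual-function radar-communication systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transmit waveform design; Dual-function radar-communication system; Constant modulus; Amplitude-shift keying; Sparse array

**Abstract.** We ask how many users an $M$-antenna radar can serve if each user's bit must appear exactly as a high or low beampattern level. For modulation index $\mu\in(0,1)$, we prove that no array and no waveform can serve more than $M/\mu^2$ users. The bound extends to unequal indices and larger alphabets. For fixed $\mu$ and $M\to\infty$, it is asymptotically attained by constant modulus waveforms that also approximate a prescribed radar beampattern in finitely many directions. This construction needs generic directions, a tailored sparse array of unrestricted aperture, and small communication levels. Without a modulus or power constraint, the optimum for a uniform linear array lies between $\lfloor 5M/(4+\mu)\rfloor$ and $\min\{M/\mu,\,2M-1\}$.

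## 1. Introduction

A radar-centric dual-function radar-communication (DFRC) system sends data by modifying a radar transmission. Under amplitude-shift keying (ASK), the power radiated towards each of $L$ users is set to $\Delta_{\rm High}$ or $\Delta_{\rm Low}$. Zhao, Zhou and Shi [1] design constant modulus waveforms for this purpose by penalizing the error in these levels. With 32 antennas and two or three users, their error is almost zero.

We ask how large $L$ can be if the error must vanish for every message. Counting equations does not settle this, since a waveform covariance has $M^2$ real parameters but must be positive semidefinite. The answer is governed by the modulation index

$$
\mu=\frac{\sqrt{\Delta_{\rm High}}-\sqrt{\Delta_{\rm Low}}}{\sqrt{\Delta_{\rm High}}+\sqrt{\Delta_{\rm Low}}}.
$$

In the best large arrays, each user consumes $\mu^2$ antennas.

### 1.1. Related works

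**ASK-based DFRC systems.** Sidelobe signaling was developed in [2,3] and combined with antenna selection in [4]. These designs prescribe a complex gain in each user direction, and at most $M$ such gains can be chosen independently. The formulation in [1] prescribes only the energy over a pulse. We know of no earlier determination of how many users this permits.

**Ellipsoid fitting.** Prescribing values of a positive semidefinite quadratic form is the ellipsoid fitting problem [5]. Its threshold $M^2/4$ for real Gaussian points was recently proved [6,7], and the threshold for other coordinate distributions was found in [8]. Those results concern random directions and a single, nearly constant vector of levels. Maillard and Kunisky [9] predicted that larger level fluctuations rule out a quadratic number of points. Here the levels differ by a fixed ratio. Our upper bound covers all directions, and our constructions serve all messages on one array.

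**Proof techniques.** The upper bound uses a resolvent potential in the spirit of Batson, Spielman and Srivastava [10]. Their oversampling factor at condition number $\Delta_{\rm High}/\Delta_{\rm Low}$ equals $1/\mu^2$. The special case of binary users with equal indices can also be deduced from restricted invertibility estimates [11,12].

For achievability we prove a version of the Marchenko–Pastur equation [13] that is uniform in the weights. We follow the resolvent method of [14] and analyze the support in the manner of [15]. We also borrow small phase perturbations from [16], Diophantine antenna placement from [17], and summation by parts from sigma-delta quantization [18].

### 1.2. Contribution

(1) We prove that binary users with indices $\mu_l$ must satisfy $\sum_l\mu_l^2\le M$, for every array and code length. We extend this to independent symbols from any finite alphabets, and bound the probability that a message can be sent beyond the limit.

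(2) We show that the limit is asymptotically attained. Golomb arrays attain it under equal per-antenna power, for random directions after a small fraction of users is dropped. Tailored sparse arrays of unrestricted aperture attain it under constant modulus, for generic directions and small levels.

(3) We show that a uniform linear array (ULA) cannot attain it. For unconstrained waveforms, we determine the largest fraction $(L-M)/L$ within a factor of five, up to rounding.

### 1.3. Notation

Vectors and matrices are bold, $j^2=-1$, and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A vector or matrix is *unimodular* if all its entries have modulus one.

## 2. Problem statement

Place $M$ antennas at distinct integer multiples $\kappa_1,\dots,\kappa_M$ of half a wavelength. The steering vector is $\mathbf a(\theta)=(e^{j\pi\kappa_m\sin\theta})_{m=1}^M$. The ULA has $\kappa_m=m-1$. User $l$ has the vector $\mathbf a_l=\mathbf a(\theta_l)$.

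An amplitude vector $\mathbf s\in[0,\infty)^L$ is *attainable* if some waveform $\mathbf X\in\mathbb C^{M\times N}$, of any length $N$, satisfies

$$
\|\mathbf a_l^H\mathbf X\|=s_l,\qquad l=1,\dots,L. \tag{1}
$$

Equivalently, $\mathbf a_l^H\mathbf R\mathbf a_l=s_l^2$ for some $\mathbf R\succeq\mathbf 0$. With $\Delta_l=s_l^2$, condition (1) says that the communication loss of [1] is zero. The waveform has *constant modulus* if $|\mathbf X_{mn}|=1/\sqrt{MN}$ for all $m,n$.

The array *serves* its users at index $\mu\in(0,1)$ if, for some $\sigma>0$, all $2^L$ vectors with entries $\sigma(1\pm\mu)$ are attainable. Let $L^\star(M,\mu)$ be the largest number served with constant modulus waveforms, over all antenna positions and user directions. We study exact synthesis and do not model receiver noise.

## 3. Upper bound for arbitrary arrays

In this section the $\mathbf a_l$ are arbitrary nonzero vectors in $\mathbb C^M$.

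### 3.1. Reformulation by convexity

Replacing exact levels by detection thresholds does not enlarge the unconstrained problem.

**Lemma 1.** *Let $\sigma_l>0$ and $\mu_l\in(0,1)$. Suppose that every binary message has a waveform with amplitude at least $\sigma_l(1+\mu_l)$ at each high user and at most $\sigma_l(1-\mu_l)$ at each low user. Then every $\mathbf s$ with $|s_l-\sigma_l|\le\sigma_l\mu_l$ for all $l$ is attainable.*

**Proof.** The attainable power vectors form a convex cone. Suppose that $\mathbf p=(s_l^2)_l$ is outside the convex hull of the $2^L$ given power vectors. Then some $\mathbf c$ satisfies $\mathbf c^T(\mathbf q-\mathbf p)<0$ for each such vector $\mathbf q$. The message that is high exactly where $c_l>0$ contradicts this. □

### 3.2. A one-pass certificate

Real weights $c_l$ certify that $\mathbf s$ is unattainable if

$$
\sum_l c_l\mathbf a_l\mathbf a_l^H\succeq\mathbf 0
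\quad\text{and}\quad \sum_l c_ls_l^2<0. \tag{2}
$$

Let the symbols $s_l\ge0$ be independent, nonconstant random variables with finite alphabets. Define the *load* of user $l$ and the total load by

$$
\ell_l=\frac{\operatorname{Var}(s_l)}{\mathbb E s_l^2},\qquad \Lambda=\sum_l\ell_l .
$$

Dividing $s_l$ and $\mathbf a_l$ by the same constant, we may assume $\mathbb Es_l^2=1$. We work in the span of the $\mathbf a_l$. Algorithm 1 chooses the weights while reading the message once.

**Algorithm 1** (One-pass certificate). Set $\mathbf S_0=\sum_l\ell_l\mathbf a_l\mathbf a_l^H$ and fix $\epsilon>0$. For $k=1,\dots,L$:

1. Compute $g=\mathbf a_k^H\mathbf S_{k-1}^{-1}\mathbf a_k$ and $y=\big(\sum_{l>k}\ell_l|\mathbf a_l^H\mathbf S_{k-1}^{-1}\mathbf a_k|^2\big)^{1/2}$.
2. Choose $\rho>0$, as a function of $(g,y,s_k)$, with $(\rho s_k-y)^2\le\epsilon g\rho$.
3. Set $c_k=\ell_k+(\rho-1)/g$ and $\mathbf S_k=\mathbf S_{k-1}+(c_k-\ell_k)\mathbf a_k\mathbf a_k^H$.

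In step 2, take $\rho=y/s_k$ if both numbers are positive. Otherwise a sufficiently large or small $\rho$ works.

### 3.3. The load inequality

**Theorem 2.** *Let the symbols be independent, nonnegative and nonconstant, with finite alphabets. If every message is attainable, then $\Lambda\le M$. If $\Lambda>M$ and every letter has probability at least $\beta$, then*

$$
\mathbb P(\mathbf s\text{ is attainable})\le\exp\left(-\frac{\beta^4(\Lambda-M)^2}{8\sum_l\ell_l^2}\right). \tag{3}
$$

**Proof.** See Appendix A. □

**Corollary 3.** *Under the hypothesis of Lemma 1, $\sum_l\mu_l^2\le M$. In particular, $L^\star(M,\mu)\le M/\mu^2$.*

**Proof.** By Lemma 1, all messages with amplitudes $\sigma_l(1\pm\mu_l)$ are attainable. Make user $l$ high with probability $(1-\mu_l)/2$. Then $\mathbb Es_l/\sigma_l=\mathbb Es_l^2/\sigma_l^2=1-\mu_l^2$, so $\ell_l=\mu_l^2$. Apply Theorem 2. □

## 4. Achievability analysis

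For $\delta\in(0,1)$, define

$$
\mathcal B_\delta(n)=\{\mathbf s\in[\delta,1/\delta]^L:\ \|\mathbf s-\mathbf 1\|^2\le(1-\delta)n\}.
$$

If $\delta\le1-\mu$ and $L\mu^2\le(1-\delta)n$, this set contains every message with entries $1\pm\mu$.

### 4.1. Covariance design

**Theorem 4.** *Fix $\alpha>0$ and $\delta\in(0,1)$, and let $n\to\infty$ with $L/n\to\alpha$. Let $\mathbf a_1,\dots,\mathbf a_L\in\mathbb C^n$ be i.i.d. unimodular vectors satisfying*

$$
\mathbb E|\mathbf a_1^H\mathbf B\mathbf a_1-\operatorname{Tr}\mathbf B|^2\le2\|\mathbf B\|_F^2
\quad\text{for all }\mathbf B\in\mathbb C^{n\times n}. \tag{4}
$$

*With probability tending to one, there is a set $U$ of at least $(1-\delta)L$ users with the following property. For every $\mathbf s\in\mathcal B_\delta(n)$, some $\mathbf R\succeq\mathbf 0$ satisfies*

$$
\mathbf R_{mm}=1/n\quad(1\le m\le n),\qquad \mathbf a_l^H\mathbf R\mathbf a_l=s_l^2\quad(l\in U). \tag{5}
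$$

*If the vectors are real, $\mathbf R$ can be taken real.*

**Proof.** See Appendix B. □

These are the constraints of the semidefinite program in [1, Eq. (21)]. A *Golomb array* is one whose differences $\kappa_m-\kappa_{m'}$, $m\ne m'$, are all distinct. Such arrays exist with aperture $O(M^2)$ [19].

**Corollary 5.** *Theorem 4 applies, with $n=M$, to any sequence of Golomb arrays when the $\sin\theta_l$ are independent and uniform on $[-1,1]$.*

**Proof.** We have $\mathbf a^H\mathbf B\mathbf a-\operatorname{Tr}\mathbf B=\sum_{m\ne m'}\mathbf B_{mm'}e^{j\pi(\kappa_{m'}-\kappa_m)\sin\theta}$. These exponentials are orthonormal, which gives (4). □

The threshold in (3) is therefore sharp for i.i.d. symbols from any fixed positive alphabet. Scale the symbols so that $\mathbb Es_l=\mathbb Es_l^2$. Then $\mathbb E(s_l-1)^2=\ell_l$. If $\Lambda/M$ tends to a limit below one, a random message lies in $\mathcal B_\delta(M)$ with probability tending to one, for small $\delta$.

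### 4.2. Constant modulus design

Constant modulus leaves only one real parameter per sample. This costs no users asymptotically, because Theorem 4 has the same threshold over the reals. We choose an array whose user steering vectors are almost real on most antennas, and place a real waveform in the phases.

**Theorem 6.** *Fix $\alpha>0$ and $\delta\in(0,1)$. Let $M$ be sufficiently large in terms of these, and let $L\le\alpha M$. Take user directions $\theta_1,\dots,\theta_L$ and radar directions $\vartheta_1,\dots,\vartheta_I$ whose sines, together with $1$, are linearly independent over $\mathbb Q$. Let $P_1,\dots,P_I\in[0,M]$ and $\epsilon>0$.*

*There are distinct integer antenna positions and a scale $\sigma>0$ such that every $\mathbf s\in\mathcal B_\delta(M)$ has a constant modulus waveform $\mathbf X\in\mathbb C^{M\times M}$ with*

$$
\|\mathbf a^H(\theta_l)\mathbf X\|=\sigma s_l\quad\text{for all }l,\qquad
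\big|\|\mathbf a^H(\vartheta_i)\mathbf X\|^2-P_i\big|\le\epsilon\quad\text{for all }i .
$$

**Proof.** See Appendix C. □

Almost every choice of directions satisfies the independence condition. Taking $\alpha=1/\mu^2$, letting $\delta\to0$ and using Corollary 3 answers our question.

**Corollary 7.** *For fixed $\mu\in(0,1)$, we have $L^\star(M,\mu)=(1-o(1))M/\mu^2$ as $M\to\infty$.*

**Remark.** Theorem 6 gives no upper bound on the aperture and no lower bound on $\sigma$. If the radar requirement is dropped, half the limit is attainable with aperture $O(M^2)$ by classical outphasing.

Take a Golomb array of $n$ antennas in $[0,D/2)$, with $D=O(n^2)$ an integer. Draw the user sines uniformly from $(2/D)\mathbb Z\cap[-1,1)$, so that (4) still holds. Additional antennas at $\kappa_m+D$ duplicate the steering entries. Write $\mathbf R^{1/2}$ as a sum of two unimodular matrices, and feed one to each copy.

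## 5. Uniform linear arrays

**Theorem 8.** *Let $L_{\rm ULA}$ be the largest number of users that an $M$-antenna ULA serves at index $\mu\in(0,1)$, over all directions and with no modulus or power constraint. Then*

$$
\left\lfloor\frac{5M}{4+\mu}\right\rfloor\le L_{\rm ULA}\le\min\left\{\frac M\mu,\ 2M-1\right\}.
$$

**Proof.** See Appendix D. □

The upper bound also applies to the constant modulus problem of [1]. Table 1 evaluates the bounds at $M=32$. Its first row has the 30 dB contrast of the default setting in [1].

**Table 1.** Bounds on the number of users for 32 antennas.

| $\Delta_{\rm High}/\Delta_{\rm Low}$ | $\mu$ | Unconstrained ULA | Any array |
|---|---|---|---|
| 1000 | 0.939 | 32 to 34 | at most 36 |
| 10 | 0.519 | 35 to 61 | at most 118 |
| 4 | 1/3 | 36 to 63 | at most 288 |

## 6. Conclusion

An $M$-antenna array serves at most $M/\mu^2$ ASK users. For fixed $\mu$, constant modulus waveforms reach this limit asymptotically when the aperture and the level scale are free. The ULA does not reach it. Its exact capacity remains open, as does the attainment of the full limit under constant modulus with polynomial aperture.

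## Appendix A. Proof of Theorem 2

Run Algorithm 1. Each $\mathbf S_k$ is positive definite, because $1+(c_k-\ell_k)g=\rho>0$. Define

$$
\Psi_k=\sum_{l\le k}c_ls_l^2+\sum_{l>k}\ell_l\big(\mathbf a_l^H\mathbf S_k^{-1}\mathbf a_l-1\big).
$$

Then $\Psi_0=\operatorname{rank}\mathbf S_0-\Lambda\le M-\Lambda$. Since $\mathbf S_L=\sum_lc_l\mathbf a_l\mathbf a_l^H$, every attainable message has $\Psi_L\ge0$ by (2).

The Sherman–Morrison formula gives

$$
\Psi_k-\Psi_{k-1}=c_ks_k^2-\ell_k(g-1)-\frac{\rho-1}{\rho g}y^2
=Z_k+\frac{(\rho s_k-y)^2}{\rho g},
$$

where

$$
Z_k=\ell_k(s_k^2+1-g)-\frac{(s_k-y)^2}{g}.
$$

Thus every attainable message satisfies

$$
\sum_kZ_k\ge\Lambda-M-L\epsilon. \tag{6}
$$

The numbers $g$ and $y$ depend only on $s_1,\dots,s_{k-1}$. Conditionally on these symbols, $\mathbb E(s_k-y)^2\ge\operatorname{Var}(s_k)=\ell_k$. Hence

$$
\mathbb E[Z_k\mid s_1,\dots,s_{k-1}]\le\ell_k(2-g-1/g)\le0 .
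$$

If all messages are attainable, take expectations in (6) and let $\epsilon\to0$. This gives $\Lambda\le M$.

For (3), note that $s_k^2\le1/\beta$, so $Z_k\le b_k:=2\ell_k/\beta$. Put $Z_k'=\max\{Z_k,-b_k/\beta\}$. Its conditional mean is also nonpositive: if the truncation affects some letter, that letter contributes at most $-b_k$, while the others contribute at most $b_k$.

Each $Z_k'$ lies in an interval of length at most $4\ell_k/\beta^2$. Apply the Azuma–Hoeffding inequality to $\sum_kZ_k'\ge\sum_kZ_k$, use (6), and let $\epsilon\to0$. □

## Appendix B. Proof of Theorem 4

Put $\mathbf v_l=\mathbf a_l/\sqrt n$. For real weights in $\Omega=\{(\mathbf c,\mathbf d):\|\mathbf c\|_1+\|\mathbf d\|_1\le n\}$, define

$$
\mathbf H=\sum_lc_l\mathbf v_l\mathbf v_l^H+\operatorname{diag}(\mathbf d),\qquad
g_n(z)=\frac1n\operatorname{Tr}(\mathbf H-z\mathbf I)^{-1}.
$$

Let $\hat g_n=\mathbb Eg_n$, with the weights held fixed. A certificate can depend on the vectors, so we need estimates that are uniform over $\Omega$.

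**Lemma 9.** *Fix $z$ with $\eta=\operatorname{Im}z>0$. Then $\sup_\Omega|g_n-\hat g_n|\to0$ in probability. Moreover, uniformly on $\Omega$,*

$$
\hat g_n=\frac1n\sum_m\frac1{d_m-w_n}+o(1),\qquad
w_n=z-\frac1n\sum_l\frac{c_l}{1+c_l\hat g_n}. \tag{7}
$$

**Proof.** Implied constants depend only on $z$ and $\alpha$. Let $\mathbf G=(\mathbf H-z\mathbf I)^{-1}$, let $\mathbf G_k$ be the same resolvent with $c_k$ set to zero, and put $q_k=\mathbf v_k^H\mathbf G_k\mathbf v_k$. We use four facts.

(i) The Sherman–Morrison formula gives $\mathbf v_k^H\mathbf G=\mathbf v_k^H\mathbf G_k/(1+c_kq_k)$. Together with $\operatorname{Im}q_k=\eta\|\mathbf G_k\mathbf v_k\|^2$, it also gives $|\operatorname{Tr}(\mathbf G-\mathbf G_k)\mathbf B|\le\|\mathbf B\|/\eta$.

(ii) If $\mathbf B$ is independent of $\mathbf v_k$, then $\mathbf v_k^H\mathbf B\mathbf v_k-\operatorname{Tr}\mathbf B/n$ has conditional second moment at most $2\|\mathbf B\|^2/n$, by (4).

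(iii) The trace norm of $\mathbf H$ is at most $n$, so at least half its eigenvalues lie in $[-2,2]$. Hence $\operatorname{Im}g_n\ge\gamma:=\eta/(2(|z|+2)^2)$. The same bound holds for $\hat g_n$ and $\operatorname{Tr}\mathbf G_k/n$.

(iv) For real $c$, $\operatorname{Im}q>0$ and $\operatorname{Im}\hat q\ge\gamma$, we have $|c/(1+c\hat q)|\le1/\gamma$ and

$$
\frac{cp}{1+cq}-\frac{c\hat p}{1+c\hat q}
=\frac{c}{1+c\hat q}\left[p-\hat p+(\hat q-q)\frac{cp}{1+cq}\right].
$$

*Concentration.* Let

$$
Y_k=\operatorname{Tr}(\mathbf G-\mathbf G_k)=-\frac{c_k\mathbf v_k^H\mathbf G_k^2\mathbf v_k}{1+c_kq_k}.
$$

By (i), $|Y_k|\le1/\eta$. Form $\hat Y_k$ by replacing both quadratic forms by normalized traces. It does not depend on $\mathbf v_k$. By (ii)–(iv), $Y_k-\hat Y_k$ has second moment $O(1/n)$ conditionally on the other vectors.

Let $\mathbb E_k$ denote conditioning on the first $k$ vectors. Then $n(g_n-\hat g_n)=\sum_k\xi_k$, where $\xi_k=(\mathbb E_k-\mathbb E_{k-1})Y_k$. These martingale differences satisfy $|\xi_k|\le2/\eta$ and $\mathbb E_{k-1}|\xi_k|^2=O(1/n)$.

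For each fixed real $\lambda$, Taylor's formula gives $\mathbb E_{k-1}e^{\lambda\operatorname{Re}\xi_k}\le1+C_\lambda/n$, and likewise for the imaginary part. Therefore, for every $\lambda>0$,

$$
\mathbb P(|g_n-\hat g_n|>\epsilon)\le C'_\lambda e^{-\lambda\epsilon n/2}.
$$

For $\epsilon<1$, the set $\Omega$ has an $\epsilon n$-net in the $\ell_1$ norm with at most $(3/\epsilon)^{L+n}$ points. Both $g_n$ and $\hat g_n$ are $1/(n\eta^2)$-Lipschitz in that norm. A union bound with $\lambda$ sufficiently large proves the first assertion.

*The equation.* Since $\operatorname{Im}w_n\ge\eta$, the matrix $\mathbf B=(\operatorname{diag}(\mathbf d)-w_n\mathbf I)^{-1}$ has norm at most $1/\eta$. The resolvent identity gives

$$
\operatorname{Tr}\mathbf G-\operatorname{Tr}\mathbf B
=\sum_k\left[\frac{c_k\operatorname{Tr}(\mathbf G\mathbf B)/n}{1+c_k\hat g_n}
-\frac{c_k\mathbf v_k^H\mathbf G_k\mathbf B\mathbf v_k}{1+c_kq_k}\right].
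$$

The last fraction equals $c_k\mathbf v_k^H\mathbf G\mathbf B\mathbf v_k$, so its modulus is at most $|c_k|/\eta^2$. By (i), (ii) and the martingale variance bound, both $q_k-\hat g_n$ and $\mathbf v_k^H\mathbf G_k\mathbf B\mathbf v_k-\operatorname{Tr}(\mathbf G\mathbf B)/n$ have mean modulus $O(n^{-1/2})$.

By (iv), the $k$th bracket has mean modulus $O((1+|c_k|)n^{-1/2})$. Summing and dividing by $n$ proves (7). □

**Step 1: selecting users.** For a constant $K$, let

$$
U=\Big\{k:\sum_{l\ne k}|\mathbf v_k^H\mathbf v_l|^4\le K/n\Big\}.
$$

Condition (4) gives $\mathbb E|\mathbf v_k^H\mathbf v_l|^4\le6/n^2$ for $k\ne l$. Two applications of Markov's inequality give $\mathbb P(|U|<(1-\delta)L)\le6L/(K\delta n)$. Since $K$ can be arbitrarily large, it suffices to prove that, for fixed $K$, (5) is solvable for all $\mathbf s\in\mathcal B_\delta(n)$ with probability tending to one.

**Step 2: passing to a limit.** Suppose otherwise. By Lemma 9 and a diagonal argument, we can select failing outcomes along a subsequence such that $\sup_\Omega|g_n-\hat g_n|\to0$ for a countable dense set of $z$. Fix a failing $\mathbf s$ for each outcome.

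The vectors $((\mathbf a_l^H\mathbf R\mathbf a_l)_{l\in U},(n\mathbf R_{mm})_m)$ with $\mathbf R\succeq\mathbf 0$ form a convex cone. It is closed because the diagonal bounds $\mathbf R$. Separation gives weights, with $c_l=0$ outside $U$, such that

$$
\mathbf H\succeq\mathbf 0,\qquad \sum_lc_ls_l^2+\sum_md_m<0,\qquad \|\mathbf c\|_1+\|\mathbf d\|_1=n. \tag{8}
$$

By tightness, pass to a subsequence on which the empirical laws of $(c_l,s_l)$ and of $d_m$ converge weakly. From now on, $\mathbb E$ refers to variables $(c,s)$ and $d$ with these limiting laws. Both $c$ and $d$ are integrable, and $\alpha\mathbb E(s-1)^2\le1-\delta$.

We may also assume that the spectral law of $\mathbf H$ converges to a probability measure $\nu$ on $[0,\infty)$. Put $g(z)=\int(t-z)^{-1}d\nu(t)$. By (7) and continuity,

$$
g=\mathbb E\frac1{d-w},\qquad w=z-\alpha\mathbb E\frac c{1+cg}\qquad(\operatorname{Im}z>0). \tag{9}
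$$

**Step 3: large negative weights.** List the $\mathbf v_l$, $l\in U$, and the standard basis vectors as $\mathbf u_i$, with weights $\omega_i$ in $\mathbf H$. The choice of $U$ and unimodularity give $\sum_{i\ne k}|\mathbf u_k^H\mathbf u_i|^4\le K'/n$ for all $k$, with $K'$ constant.

The set $Q=\{i:\omega_i<-T\}$ has at most $n/T$ elements. By Cauchy–Schwarz,

$$
0\le\sum_{i\in Q}\mathbf u_i^H\mathbf H\mathbf u_i
\le-\sum_{i\in Q}|\omega_i|+\sum_{\omega_k>0}\omega_k\sum_{i\in Q}|\mathbf u_k^H\mathbf u_i|^2
\le-\sum_{i\in Q}|\omega_i|+n\sqrt{K'/T}.
$$

Thus the negative parts of the weights are uniformly integrable. Applying Fatou's lemma to the positive parts in (8) gives

$$
\alpha\mathbb E[cs^2]+\mathbb Ed\le0. \tag{10}
$$

**Step 4: the negative real axis.** Let $z=x+j\eta$ with $x<0$. The imaginary parts of (9) read

$$
\operatorname{Im}g=\operatorname{Im}w\;\mathbb E|d-w|^{-2},\qquad
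\operatorname{Im}w=\eta+\alpha\operatorname{Im}g\;\mathbb E\Big|\frac c{1+cg}\Big|^2.
$$

Also $\operatorname{Im}g\le\eta/x^2$ and $|g|^2\le\mathbb E|d-w|^{-2}$. Hence

$$
\mathbb E|d-w|^{-2}\le x^{-2},\qquad \alpha\mathbb E\Big|\frac c{1+cg}\Big|^2\le|g|^{-2}. \tag{11}
$$

As $\eta\downarrow0$, we have $g(z)\to g(x)>0$. Fatou's lemma and the uniform integrability supplied by (11) show that (9) and (11) hold at $z=x$. They also show that $w$ is continuous on $(-\infty,0)$.

We use the following consequence of Tonelli's theorem. If $\mathbb E(\zeta-u)^{-2}$ is bounded for $u$ in a nondegenerate compact interval, then $\zeta$ almost surely avoids that interval. This follows by integrating in $u$.

The function $g$ maps $(-\infty,x]$ onto $(0,g(x)]$. Taking $\zeta=-1/c$ on $\{c\ne0\}$ shows that $1+cg(x)>0$ almost surely. In particular $c$ is bounded below, so $w(x)-x$ stays bounded as $x\to-\infty$. The image of $(-\infty,x]$ under $w$ therefore contains $(-\infty,w(x)]$. Taking $\zeta=d$ shows that $d>w(x)$ almost surely.

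Jensen's inequality in (9) now gives $w\le\mathbb Ed-1/g$. For every real $r$,

$$
cr^2+\frac{(r-1)^2}g-\frac c{1+cg}=\frac{((1+cg)r-1)^2}{g(1+cg)}\ge0.
$$

Consequently, every bounded random variable $r$ with $\alpha\mathbb E(r-1)^2\le1$ satisfies

$$
x=w+\alpha\mathbb E\frac c{1+cg}\le\mathbb Ed+\alpha\mathbb E[cr^2]\qquad\text{for all }x<0. \tag{12}
$$

**Step 5: the contradiction.** Take $r=s-\tau\operatorname{sgn}(c)$, with $\tau\in(0,\delta)$ small enough for (12) to apply. Letting $x\uparrow0$ gives

$$
\alpha\mathbb E[cs^2]+\mathbb Ed\ge\alpha\tau\delta\,\mathbb E|c|.
$$

By (10), $c=0$ almost surely. Then $w(x)=x$, so $d\ge0$, and (10) gives $d=0$.

By Step 3, the negative weights now have total modulus $o(n)$. The positive weights therefore sum to $n-o(n)$. This gives $\sum_lc_ls_l^2+\sum_md_m\ge\delta^2n-o(n)>0$, contradicting (8).

For real vectors, replace $\mathbf R$ by its real part. □

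## Appendix C. Proof of Theorem 6

**Real model.** Put $n=M-\lceil M^{2/3}\rceil$ and draw $\lceil2\alpha M\rceil$ independent uniform vectors from $\{\pm1\}^n$. They satisfy (4), since its left side equals $\sum_{m<m'}|\mathbf B_{mm'}+\mathbf B_{m'm}|^2$. By Hoeffding's inequality, all their entry sums have modulus at most $M^{2/3}$ with probability tending to one.

Apply Theorem 4 with $\delta/2$ and fix an outcome with both properties. Keep $L$ vectors $\mathbf b_l$ from $U$, assigning the nominal amplitude 1 to all others. Every $\mathbf s\in\mathcal B_{\delta/2}(n)$ then has a real $\mathbf R\succeq\mathbf 0$ with $\mathbf b_l^T\mathbf R\mathbf b_l=s_l^2$.

For large $M$, the set $\mathcal B_\delta(M)$ lies in the interior of $\mathcal B_{\delta/2}(n)$. Let $\mathcal P=\{(s_l^2)_l:\mathbf s\in\mathcal B_\delta(M)\}$. For some $r>0$, every point of its closed $\ell_\infty$ neighborhood $\mathcal P_r$ of radius $r$ is realized by such an $\mathbf R$.

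Cover $\mathcal P_r$ by finitely many open cubes of radius $r/2$ centered in it. Combine the matrices at their centers by a partition of unity. This gives a continuous real $\mathbf R(\mathbf p)\succeq\mathbf 0$ with

$$
|\mathbf b_l^T\mathbf R(\mathbf p)\mathbf b_l-p_l|\le r/2\qquad(\mathbf p\in\mathcal P_r). \tag{13}
$$

**Antenna positions.** For $k\ge2$, every complex number of modulus at most $k$ is a sum of $k$ numbers of modulus one. We can therefore extend $\mathbf b_l$ to a unimodular $\tilde{\mathbf b}_l\in\mathbb C^M$ with entry sum zero. We can also choose unimodular $\mathbf h_i\in\mathbb C^M$ with $|\mathbf h_i^H\mathbf 1|^2=MP_i$.

Let $t>0$. Kronecker's theorem says that the positive multiples of a vector are dense modulo one when its entries and 1 are rationally independent. Applying it to each antenna gives distinct integer positions with

$$
\|\mathbf a(\theta_l)-\tilde{\mathbf b}_l\|_\infty\le t^2,\qquad
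\|\mathbf a(\vartheta_i)-\mathbf h_i\|_\infty\le t^2 .
$$

**Waveform.** Pad $\mathbf R(\mathbf p)^{1/2}$ with zeros to a real $M\times M$ matrix $\boldsymbol\Phi(\mathbf p)$. Set $\mathbf X(\mathbf p)=M^{-1}\exp(jt\boldsymbol\Phi(\mathbf p))$, entrywise. This waveform has constant modulus.

Keep $M$ fixed and let $t\to0$. Since $\tilde{\mathbf b}_l^H\mathbf 1=0$, we have, uniformly on $\mathcal P_r$,

$$
F_l(\mathbf p):=(M/t)^2\|\mathbf a^H(\theta_l)\mathbf X(\mathbf p)\|^2=\mathbf b_l^T\mathbf R(\mathbf p)\mathbf b_l+O(t),
$$

and $\|\mathbf a^H(\vartheta_i)\mathbf X(\mathbf p)\|^2=P_i+O(t)$. By (13), we can fix $t$ so that $\|\mathbf F(\mathbf p)-\mathbf p\|_\infty\le r$ and the radar errors are at most $\epsilon$.

For $\mathbf p^\star\in\mathcal P$, the continuous map $\mathbf p\mapsto\mathbf p^\star+\mathbf p-\mathbf F(\mathbf p)$ sends the cube of radius $r$ about $\mathbf p^\star$ into itself. Brouwer's theorem gives a fixed point, at which $\mathbf F(\mathbf p)=\mathbf p^\star$. Take $\sigma=t/M$. □

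## Appendix D. Proof of Theorem 8

For a ULA, $\mathbf a_l^H\mathbf X=\mathbf p(z_l)$, where $z_l=e^{-j\pi\sin\theta_l}$ and $\mathbf p$ is a vector polynomial of degree below $M$. Served users have distinct $z_l$. Interpolation serves any $M$ such users, so assume $K=L-M\ge1$.

**Upper bound.** The power vectors of all messages span $\mathbb R^L$. Beampatterns lie in a real space of dimension $2M-1$, so $L\le2M-1$.

Put $w_l=\prod_{k\ne l}(z_l-z_k)^{-1}$ and $r=\lceil K/2\rceil$. The vectors $(|w_l|^{1/2}q(z_l))_l$ with $\deg q<r$ form an $r$-dimensional space. Its orthogonal projection has a diagonal entry at least $r/L$. Hence there are $q$ and $k$ with

$$
\sum_l|w_l||q(z_l)|^2=1,\qquad h:=|w_k||q(z_k)|^2\ge r/L .
$$

Since $\deg(q^2\mathbf p)\le L-2$, Lagrange interpolation gives $\sum_lw_lq(z_l)^2\mathbf p(z_l)=\mathbf 0$. Take the message that is high only at $k$. The triangle inequality gives $h(1+\mu)\le(1-h)(1-\mu)$. Thus $K/L\le2h\le1-\mu$, which means $L\le M/\mu$.

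**Lower bound.** Suppose $L\le5M/(4+\mu)$, or equivalently $K/L\le(1-\mu)/5$. Take $z_l=e^{2\pi jl/L}$ and fix a message with $J$ high users. Choose $\tau\in\{K/2,(K+1)/2\}$ with $e^{2\pi j\tau}=(-1)^J$, and let

$$
V=\{(e^{2\pi j\tau l/L}p(z_l))_{l=1}^L:\deg p<M\},
$$

where $p$ is a scalar polynomial. The annihilator of $V$ under the bilinear pairing consists of the samples $(f(l))_l$ of the functions

$$
f(t)=\sum_{k=1}^K\gamma_ke^{2\pi j(k-\tau)t/L}.
$$

These satisfy $f(t+L)=(-1)^Jf(t)$, and their frequencies have modulus at most $\omega=\pi K/L$. Bernstein's inequality in $L^1$ gives $\int_0^L|f'|\le\omega\int_0^L|f|$. Comparison with the nearest integer gives $\int_0^L|f|\le\sum_l|f(l)|+\frac12\int_0^L|f'|$.

Put $u_0=1/2$. Let $u_l=-u_{l-1}$ at high users and $u_l=u_{l-1}$ otherwise. Then $\xi_l=u_l-u_{l-1}$ has modulus one at high users and is zero at low users. Since $u_Lf(L)=u_0f(0)$, summation by parts gives

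$$
\Big|\sum_l\xi_lf(l)\Big|\le\frac12\int_0^L|f'|
\le\frac{\omega}{2-\omega}\sum_l|f(l)|\le\frac{1-\mu}2\sum_l|f(l)|.
$$

By $\ell_1$–$\ell_\infty$ duality, some $\mathbf y\in V$ has $\|\mathbf y-\boldsymbol\xi\|_\infty\le(1-\mu)/2$. The amplitudes $2|y_l|$ are at least $1+\mu$ at high users and at most $1-\mu$ at low users. Lemma 1 makes the levels exact. □
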